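# One-Way Trust Is as Good as a Server: Optimal Individual Regret on Every Directed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. asked how users can benefit from federated online learning when there is no server and trust may run in one direction only. We answer this question for each individual user, when users face a common adversarial trend and observe only the losses of the models they try. A single algorithm works on every directed graph, strongly connected or not, and needs no knowledge of the topology. With $M$ models and feedback dimension $d$, user $i$ has regret
$$O\Big(\sqrt{(1+d/n_i)\,T\log M}+d\log M\Big)$$
against an oblivious adversary, where $n_i$ is the number of users that can reach $i$. The leading term is the rate obtained by joining these users through a server. It involves no degree, distance or spectral gap. The result covers multi-armed, contextual and linear bandits, and improves the known bounds even on undirected graphs. Against an adaptive adversary distances do matter. For $K$-armed bandits we determine the minimax regret in that case for every user, graph and horizon, up to a factor $O(\sqrt{\log K})$.

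## 1 Introduction

Federated learning lets many users learn from feedback that each collects separately. The gain is clearest when feedback is partial, as in recommendation, where a user learns only about the item it was shown. With $K$ items and $T$ rounds, a user acting alone has regret of order $\sqrt{KT}$. If a server pools $n$ users, this drops to $\sqrt{(1+K/n)T}$, up to logarithms.

He, Tan, Tang, Qiu and Liu [1] proposed to remove the server and to let information travel only along trust edges, which need not be reciprocated. Existing theory leaves two gaps in this setting.

1. The guarantees concern the total regret, or they need two-way communication. A user who hears from others but cannot answer has no control over what they explore.
2. The guarantees for adversarial losses deteriorate with the geometry of the network, through a factor that multiplies $\sqrt T$.

This raises the question: *can every user of an arbitrary one-way network do as well as if a server connected it to all the users upstream of it?*

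We show that the answer is yes, by an algorithm called Online Ladder. Its main features are the following.

- **It attains the server's rate for all users at once.** Against an oblivious adversary, distance costs only an additive term that does not grow with $T$ (Theorem 2).
- **It needs no coordination.** A user initially knows only its out-neighbors. The graph may even be acyclic.
- **It is nearly optimal.** For $K$-armed bandits and long horizons, a user could gain at most a factor $O(\sqrt{\log K})$ even if everyone else worked solely for its benefit. Against an adaptive adversary the optimal rate is different, and the algorithm attains it within the same factor at every horizon (Theorems 3 and 4).

The algorithm rests on two ideas. First, each user runs a ladder of learners, arranged so that for every comparator a learner has either explored it well or outperformed it. A listener can use the samples in the first case and gains from imitation in the second. Second, a user keeps one model for a while and abandons it with probability proportional to its observed loss. This earns a negative variance term that cancels the usual cost of delay.

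The setting differs from that of [1]. We treat finite model classes, partial feedback and related losses, whereas [1] treats gradient feedback for convex losses. Our theorems do not contain theirs.

**Notation.**

- $\operatorname{dist}(u,i)$ is the length of a shortest directed path from $u$ to $i$. It is $0$ if $u=i$ and $\infty$ if there is no path.
- $m_i(r)=|\{u:\operatorname{dist}(u,i)\le r\}|$. The number of users at finite distance to $i$ is $n_i$, and the largest such distance is $D_i$.
- For a distribution $p$ and a function $g$ on a finite set, $\langle p,g\rangle$ is the mean and $\operatorname{Var}_p(g)$ the variance.
- $C$ and $c_0$ are positive universal constants.

## 2 Related Work

Zhao et al. [2] asked whether exchanging information really lowers regret, and split the losses into adversarial and stochastic components. He et al. [1] carried this model to strongly connected directed graphs using push-sum. They bound the sum of the regrets, with constants that can be as large as $n^{\Theta(n)}$. Another line of work evaluates each user on the average of unrelated local losses. There the minimax rate contains a term $\rho^{-1/4}\sqrt T$, where $\rho$ is the spectral gap [3, 4].

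The closest work concerns cooperative adversarial bandits on undirected graphs. Cesa-Bianchi, Gentile and Mansour [5] bound the average regret, and obtain $\tilde O(K^{1/4}\sqrt T+\sqrt{KT/n})$ on connected graphs. Bar-On and Mansour [6] obtain the individual bound $\tilde O(\sqrt{(1+K/m_i(1))T})$, and Yi and Vojnović [7] refine it and allow edge delays. Ito et al. [8] treat linear losses, with the spectral gap in the leading term. For i.i.d. losses, diameter-free bounds [9] and the benefit of watching other learners [10] are known. To our knowledge, no earlier result gives the server's rate to each user under adversarial losses on arbitrary graphs.

Several tools are borrowed. Our multiplicative update is Prod [11]. The exploration bonus comes from Exp3.P [12], and its use to cancel the comparator's variance appears in [13]. Gabbianelli, Neu and Papini [14] proved off-policy bounds that depend on how well the comparator is covered. The holding rule is a linearized form of the shrinking dartboard [15], which was designed to limit switching. Negative variance terms from two sampled actions occur in [16], under stronger feedback. Interleaving copies to absorb delay is due to Weinberger and Ordentlich [17]. Their lower bound for delayed feedback does not apply here, because a user sees its own loss immediately.

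## 3 Problem Setting

There are $n$ users with distinct identifiers on a directed graph $\mathcal G$. An edge $(u,i)$ means that $u$ is willing to send information to $i$. Models belong to a set $\mathcal X$ of size $M\ge2$.

In round $t=1,\dots,T$, user $i$ chooses $x_t^{(i)}\in\mathcal X$. It suffers and observes the loss $f_{i,t}(x_t^{(i)};\xi_t^{(i)})\in[0,1]$. It then sends a message to its out-neighbors, which arrives before the next round. Messages have no size limit and may be relayed.

As in [1], the function $f_{i,t}$ is the *adversarial* component and the sample $\xi_t^{(i)}\sim \mathcal D_{i,t}$ is the *stochastic* component. Samples are drawn freshly and independently. An *oblivious* adversary fixes all $f_{i,t}$ and $\mathcal D_{i,t}$ in advance. An *adaptive* adversary chooses those of round $t$ after seeing everything that happened in earlier rounds. With $F_{i,t}(x)=\mathbb E_{\xi\sim \mathcal D_{i,t}}f_{i,t}(x;\xi)$, the individual regret is
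$$\mathcal R_T^{(i)}=\max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\Big(F_{i,t}(x_t^{(i)})-F_{i,t}(x)\Big).$$

The feedback comes with a dimension $d\ge1$, an exploration distribution $p^\circ$ on $\mathcal X$, and an estimation rule. After playing $A\sim p$ and observing the loss $f$, the rule returns a loss estimate $Z(x)$ and a variance bound $V(x)$ for every $x$. Three standard cases are the following.

- **$K$-armed bandits.** Here $d=M=K$ and $p^\circ$ is uniform. Take $V(x)=1/p(x)$ and $Z(x)=f\,\mathbf 1\{A=x\}V(x)$.
- **Contextual bandits.** The sample includes an observed context $z$. A model maps contexts to $K$ arms, and the loss depends on $x$ only through $x(z)$. Let $\mathcal X$ contain the constant maps, and let $p^\circ$ be uniform on them. Take $d=K$, $V(x)=1/p\{x':x'(z)=x(z)\}$ and $Z(x)=f\,\mathbf 1\{A(z)=x(z)\}V(x)$.
- **Linear bandits.** The set $\mathcal X$ spans $\mathbb R^d$ and each $F_{i,t}$ is linear. With $\Sigma=\sum_xp(x)xx^\top$, take $V(x)=x^\top\Sigma^{-1}x$ and $Z(x)=f\,x^\top\Sigma^{-1}A$. The Kiefer–Wolfowitz theorem [18] provides a $p^\circ$ for which $\max_xV(x)\le d$.

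Users know $T$, $\mathcal X$ and the estimation rule.

## 4 Online Ladder Algorithm

We first define the learners and their weights, and then give the algorithm and its guarantees. The algorithm has an *oblivious mode* and an *adaptive mode*.

### 4.1 Construction of the Ladder

Let $L=\max\{1,\ln M\}$ and $s=\lceil\sqrt{T/L}\rceil$. Level $j=0,1,\dots$ has a step size, an exploration rate and an epoch length:
$$\eta_j=\frac1{8\cdot2^js},\qquad \gamma_j=\frac{2^jsL}{T},\qquad \tau_j=\begin{cases}2^js&\text{in oblivious mode,}\\4^j&\text{in adaptive mode.}\end{cases}$$
Its $k$-th *epoch* consists of rounds $(k-1)\tau_j+1,\dots,\min\{k\tau_j,T\}$. Epochs of different levels are nested. A level is *active* if $\gamma_j\le1/4$. There are $O(\log T)$ active levels.

The *base level* of user $i$ is
$$j_i=\min\{j\ge0:\ 4^j\,m_i(\tau_j/2)\ge22d\}.\tag{1}$$
User $i$ runs a *learner* $a=(i,j)$ for each $j\ge j_i$, and consults it with frequency $w_a=\frac38\,4^{j_i-j}$. These frequencies sum to $1/2$. We write $\eta_a,\gamma_a,\tau_a$ for the parameters of the level of $a$.

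The *helpers* of $a=(i,j)$ are
$$H_a=\big\{(u,\max\{j+1,j_u\}):\ \operatorname{dist}(u,i)\le\tau_j\big\}.$$
Every helper has a strictly higher level than $a$, so the dependencies are acyclic even when $\mathcal G$ is not. For $c\in H_a$, put
$$S_a=\sum_{c'\in H_a}w_{c'},\qquad \theta_{ac}=\frac14\cdot\frac{w_c}{S_a}\cdot\frac{\gamma_a}{\gamma_c}.$$
Since $\gamma_c\ge2\gamma_a$, these imitation weights satisfy
$$\sum_{c\in H_a}\theta_{ac}\le\frac18,\qquad\sum_{c\in H_a}\theta_{ac}\gamma_c=\frac{\gamma_a}4.\tag{2}$$

### 4.2 Algorithm Description

Each learner $a$ holds a distribution $p_a$ that is constant during each of its epochs. Let $I_{a,t}$ indicate that $a$ is consulted in round $t$. In that case $Z_{a,t}$ and $V_{a,t}$ denote the output of the estimation rule. Every user $i$ carries out three steps.

**1. Plan.** A learner uses $p^\circ$ in its first three epochs. A learner whose level is not active uses $p^\circ$ always. For an active learner $a$, define
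$$X_{a,k}(x)=\prod_{t\in\text{epoch }k}\bigg[\Big(1+\frac{\eta_a\gamma_a}{d\,w_a}I_{a,t}V_{a,t}(x)\Big)\prod_{c\in H_a}\Big(1-\frac{\eta_a}{S_a}I_{c,t}Z_{c,t}(x)\Big)\bigg],\tag{3}$$
and let $q_{a,k}$ be the distribution
$$q_{a,k}(x)\ \propto\prod_{k'<k,\ k'\equiv k\ (\mathrm{mod}\ 3)}X_{a,k'}(x).$$
For $k\ge4$, at the start of epoch $k-1$, the learner computes and announces its distribution for epoch $k$:
$$p_a=\gamma_ap^\circ+\sum_{c\in H_{a,k}}\theta_{ac}\,p_c+\Big(1-\gamma_a-\sum_{c\in H_{a,k}}\theta_{ac}\Big)q_{a,k}.\tag{4}$$
Here $p_c$ is the distribution that $c$ will use during this epoch. The set $H_{a,k}$ consists of the helpers that will by then be past their own first three epochs.

**2. Play.** In each round, independently, consult learner $a=(i,j)$ with probability $w_a$ and play a fresh sample from $p_a$. With the remaining probability $1/2$, the round is a *holding round*. Let $\bar p_i=2\sum_{j\ge j_i}w_{(i,j)}p_{(i,j)}$.

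- In adaptive mode, a holding round plays a fresh sample from $\bar p_i$.
- In oblivious mode, time is cut into *blocks* of $s$ rounds. At the start of a block, draw $A,A'\sim\bar p_i$ and a uniform threshold $\Theta\in[0,s]$, all independent. In holding rounds, play $A$ until the total loss of this block's holding rounds exceeds $\Theta$, and play $A'$ afterwards.

**3. Forward.** Send all identifiers, observations and announcements known so far to the out-neighbors.

Lemma 7 shows that all factors in (3) are positive. Lemma 9 shows that every quantity above reaches user $i$ before it is needed, without prior knowledge of $\mathcal G$.

### 4.3 Regret Analysis

The proofs are in the appendix. They use the following conditions.

**Assumption 1.**

1. In each round there is a common trend $F_t:\mathcal X\to[0,1]$ with $|F_{i,t}(x)-F_t(x)|\le\zeta$ for all $i$ and $x$.
2. Suppose that user $i$ samples from $p\ge\gamma p^\circ$ in round $t$, where $\gamma\in(0,1]$. Then, for all $x$,
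$$\mathbb EZ(x)=F_{i,t}(x),\quad\mathbb EZ(x)^2\le\mathbb EV(x),\quad\langle p,V\rangle\le d,\quad|Z(x)|\le\frac d\gamma,\quad0\le V(x)\le\frac d\gamma.$$

The three examples of Section 3 satisfy the second condition by direct computation. The case $\zeta=0$ includes the usual model of cooperative bandits. The algorithm does not use $\zeta$, and nothing is assumed about the graph.

**Theorem 2 (oblivious adversary).** Under Assumption 1, Online Ladder in oblivious mode guarantees, for every directed graph and all users $i$ simultaneously,
$$\mathcal R_T^{(i)}\le C\min_{r\ge0}\bigg\{\sqrt{\Big(1+\frac d{m_i(r)}\Big)TL}+rL\bigg\}+6\zeta T.\tag{5}$$
In particular,
$$\mathcal R_T^{(i)}\le C\bigg(\sqrt{\Big(1+\frac d{n_i}\Big)TL}+\min\{D_i,d\}\,L\bigg)+6\zeta T.\tag{6}$$

Once $T\ge\min\{D_i,d\}^2L$, the additive term is absorbed. From then on the bound depends on the network only through the number of users upstream of $i$.

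**Theorem 3 (adaptive adversary).** Suppose that Assumption 1 holds and $Z\ge0$, as in multi-armed and contextual bandits. Online Ladder in adaptive mode guarantees, for every directed graph and all users $i$ simultaneously,
$$\mathcal R_T^{(i)}\le C\min_{r\ge0}\sqrt{\Big(1+r+\frac d{m_i(r)}\Big)TL}+6\zeta T.\tag{7}$$

### 4.4 Lower Bounds

The next result applies to every protocol, including those that know the graph and share randomness.

**Theorem 4.** Fix a directed graph, a user $i$, a horizon $T$ and $K\ge2$.

(a) For $K$-armed bandits and any $\zeta\ge0$, every protocol has an oblivious adversary satisfying Assumption 1 with
$$\mathcal R_T^{(i)}\ge c_0\min\Big\{T,\ \sqrt{T\ln K}+\sqrt{KT/n_i}+\min\{\zeta T,\sqrt{KT}\}\Big\}.$$

(b) For $K$-armed bandits with $\zeta=0$, every protocol has an adaptive adversary with
$$\mathcal R_T^{(i)}\ge c_0\min\Big\{T,\ \min_{r\ge0}\sqrt{(1+r+K/m_i(r))\,T}\Big\}.$$

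(c) There is a contextual class with $K$ arms and $M\le KT^2$, depending only on $K$ and $T$, with the following property. Every protocol has an oblivious adversary with $\zeta=0$ and a user $u$ with $\operatorname{dist}(u,i)<\infty$ such that
$$\mathcal R_T^{(u)}\ge c_0\min\Big\{T,\ \min_{r\ge0}\big\{\sqrt{(1+K/m_i(r))\,T}+r\big\}\Big\}.$$

By (a), the leading term of (6) is optimal for each user up to $O(\sqrt{\ln K})$, and up to a constant when $n_i\ge K$. The term $\zeta T$ is also necessary, until it exceeds the regret of learning alone.

By (b), Theorem 3 with $\zeta=0$ is optimal up to $O(\sqrt{\ln K})$ for every user, graph and horizon. By (c), the whole expression (5) gives the minimax regret of the worst-off user for contextual bandits, on every graph and at every horizon, up to a factor $O(\ln(KT))$. In both statements the upper bound is capped by the trivial bound $T$.

## 5 Examples

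The table shows the regret of user $i$ for $K$-armed bandits with $\zeta=0$ and $T\ge K^2$, omitting logarithms. The second column applies [6] to the mutual-trust edges. Every entry of the last two columns is optimal by Theorem 4.

| Network | Mutual edges only [6] | Oblivious adversary | Adaptive adversary |
|---|---|---|---|
| Undirected cycle, $n\ge K$ | $\sqrt{KT}$ | $\sqrt T$ | $K^{1/4}\sqrt T$ |
| Directed cycle, $n\ge K$ | $\sqrt{KT}$ | $\sqrt T$ | $K^{1/4}\sqrt T$ |
| Path $1\to2\to\cdots\to n$ | $\sqrt{KT}$ | $\sqrt{(1+K/i)T}$ | $\sqrt{(\sqrt K+K/i)T}$ |
| Star with all edges into $i$ | $\sqrt{KT}$ | $\sqrt{(1+K/n)T}$ | $\sqrt{(1+K/n)T}$ |

On the undirected cycle, [5] gives $K^{1/4}\sqrt T$ on average over users. Theorem 2 removes the factor $K^{1/4}$ and holds for each user. In the star, no leaf ever receives a message, and yet the center attains the rate of a server that controls all the leaves.

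## 6 Conclusions

Against an oblivious adversary, one-way links are asymptotically as useful to each user as a server. Against an adaptive adversary, their value is determined by how quickly the user's upstream neighborhood grows.

Three questions remain open here. For plain $K$-armed bandits with an oblivious adversary, our bounds need not match when $T<\min\{D_i,K\}^2L$. We have not optimized message sizes, and the running time is linear in $M$. Finally, general convex losses with gradient feedback are not covered.

## Broader Impact

Users can gain from sharing feedback without a central operator and without reciprocal ties. The protocol relays observations beyond direct neighbors and offers no privacy guarantee. A deployment would therefore need consent to relaying, or a separate privacy mechanism.

# Appendix

**Notations.** Fix a comparator $x^*$.

- $\mathcal F_t$ is the history before the random draws of round $t$, including the adversary's choice for that round.
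- In adaptive mode, a *block* is a single round. In both modes $F_B=\sum_{t\in B}F_t$, and every epoch is a union of blocks.
- The *charge* of a distribution $p$ on a block $B$ is
$$h_B(p)=\begin{cases}\langle p,F_B\rangle-\frac1{8s}\operatorname{Var}_p(F_B)&\text{in oblivious mode,}\\ \langle p,F_B\rangle&\text{in adaptive mode.}\end{cases}$$
It is convex in $p$. It lies in $[0,|B|]$, because $\operatorname{Var}_p(F_B)\le s\langle p,F_B\rangle$.
- For a sequence $p$ of distributions, one per block, $\operatorname{Reg}(p)=\mathbb E\sum_B\big(h_B(p)-F_B(x^*)\big)$.
- The scaled variance of learner $a$, and its total at the comparator, are
$$b_{a,t}(x)=\frac{\gamma_a}{d}\,\mathbb E\big[V_{a,t}(x)\mid\mathcal F_t,\ I_{a,t}=1\big],\qquad U_a=\mathbb E\sum_tb_{a,t}(x^*)\ge0.$$

Since $T\le s^2L$, every active level satisfies
$$2^j\le s/4,\qquad\tau_j\le2^js\le\gamma_jT,\qquad\eta_j\tau_j\le1/8.\tag{8}$$

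## A Proof of Theorems 2 and 3

The main step is the following invariant. It says that a learner can have a large variance at $x^*$ only by outperforming $x^*$. We prove it and the two theorems first, and then the lemmas they use.

**Theorem 5.** Every learner $a$ satisfies
$$Y_a:=\operatorname{Reg}(p_a)+\tfrac14U_a\le50\gamma_aT+3\zeta T.$$

*Proof.* If $a$ is not active, then $p_a=p^\circ$ and $V\le d$. Hence $Y_a\le T+\gamma_aT/4\le5\gamma_aT$. For the finitely many active levels we use downward induction.

Let $a$ be active, and put $\mu=1-\gamma_a-\sum_{c\in H_a}\theta_{ac}$. By (2), $\mu\in[1/2,1]$. For a block $B$ in epoch $k\ge4$, equation (4), convexity and $0\le h_B\le|B|$ give
$$h_B(p_a)\le\gamma_ah_B(p^\circ)+\sum_{c\in H_a}\theta_{ac}h_B(p_c)+\mu\,h_B(q_{a,k})+|B|\sum_{c\in H_a\setminus H_{a,k}}\theta_{ac}.$$
For $k\le3$, the same bound holds with $|B|$ in place of the last term.

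A helper $c$ is omitted from (4) in at most $\min\{3\tau_c,T\}$ rounds. This is at most $4\gamma_cT$, by (8) if $c$ is active and by $\gamma_c>1/4$ otherwise. Sum over blocks, subtract the comparator's loss, and use $3\tau_a\le3\gamma_aT$:
$$\operatorname{Reg}(p_a)\le4\gamma_aT+\sum_c\theta_{ac}\big(\operatorname{Reg}(p_c)+4\gamma_cT\big)+\mu\operatorname{Reg}(q_a).$$
By Lemma 8 and $\mu\in[1/2,1]$,
$$\mu\operatorname{Reg}(q_a)\le32\gamma_aT+2\zeta T+\tfrac14\sum_c\theta_{ac}U_c-\tfrac14U_a.$$
Combining these bounds with the induction hypothesis and (2),
$$Y_a\le36\gamma_aT+2\zeta T+\sum_c\theta_{ac}(Y_c+4\gamma_cT)\le\Big(36+\frac{54}4\Big)\gamma_aT+\Big(2+\frac38\Big)\zeta T.\qquad\blacksquare$$

*Proof of Theorems 2 and 3.* If $T<L$, the regret is at most $T\le\sqrt{TL}$. So assume $T\ge L$, which gives $sL\le2\sqrt{TL}$.

We apply Lemma 6, the bound $F_{i,t}(x^*)\ge F_t(x^*)-\zeta$, convexity of $h_B$, and Theorem 5. The regret of user $i$ against $x^*$ is then at most
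$$\sum_{j\ge j_i}2w_{(i,j)}\big(50\gamma_jT+3\zeta T\big)+\frac T{32s}+3\zeta T\ \le\ 76\cdot2^{j_i}sL+6\zeta T.$$
Here we used $\sum_{j\ge j_i}2w_{(i,j)}\gamma_j=\frac32\gamma_{j_i}$ and $T/s\le sL$.

Fix $r\ge0$. Let $j$ be the least level with $\tau_j\ge2r$ and $4^jm_i(r)\ge22d$. By (1), $j_i\le j$. Either $j=0$, or level $j-1$ violates one of the two conditions. In oblivious mode this gives
$$2^{j}\le\max\Big\{1,\ 4r/s,\ 2\sqrt{22d/m_i(r)}\Big\}.$$
In adaptive mode the same holds with $\sqrt{8r}$ in place of $4r/s$. This proves (5) and (7).

For an integer $r$ we have $m_i(r)\ge\min\{r+1,n_i\}$, and $m_i(D_i)=n_i$. Taking $r=\min\{D_i,\lfloor d\rfloor\}$ gives $d/m_i(r)\le1+d/n_i$, which proves (6). $\blacksquare$

**Lemma 6 (holding).** Given the history before a block $B$, the expected loss of user $i$ on $B$ is at most $h_B(\bar p_i)+|B|\big(\frac1{32s}+2\zeta\big)$.

*Proof.* In adaptive mode the model played has distribution $\bar p_i$, so the claim is immediate.

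In oblivious mode, write $p=\bar p_i$ and $g_t=F_{i,t}$, and let $J_t$ indicate a holding round. Times range over $B$. The user has switched to $A'$ before round $t$ exactly when
$$\sum_{t'<t}J_{t'}f_{i,t'}(A;\xi_{t'}^{(i)})>\Theta.$$
The left side lies in $[0,s]$ and is independent of $\Theta$. Given $A$ and $A'$, this event therefore has probability $\frac1{2s}\sum_{t'<t}g_{t'}(A)$. If $t$ is a holding round, its expected loss is
$$\mathbb E\,g_t(A)-\frac1{2s}\sum_{t'<t}\mathbb E\big[g_{t'}(A)\big(g_t(A)-g_t(A')\big)\big]=\langle p,g_t\rangle-\frac1{2s}\sum_{t'<t}\operatorname{Cov}_p(g_{t'},g_t).$$
Otherwise its expected loss is $\langle p,g_t\rangle$. Each case has probability $1/2$. With $g_B=\sum_{t\in B}g_t$, the expected loss of the block is thus
$$\langle p,g_B\rangle-\frac1{8s}\operatorname{Var}_p(g_B)+\frac1{8s}\sum_{t\in B}\operatorname{Var}_p(g_t).$$
The last term is at most $|B|/(32s)$.

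Replacing $g_B$ by $F_B$ changes the mean and the standard deviation by at most $\zeta|B|$ each. Both standard deviations are at most $s/2$, so the variance changes by at most $s\zeta|B|$. $\blacksquare$

**Lemma 7 (enough helpers).** Every learner satisfies $\eta_ad/(S_a\gamma_a)\le1/16$. If $a$ is active, the helper factors in (3) lie in $[15/16,17/16]$ and the bonus factors lie in $[1,2]$.

*Proof.* We show by induction on $j$ that, whenever $j\ge j_i$,
$$\sum_{u:\ \operatorname{dist}(u,i)\le\tau_j}4^{\min\{j_u,j\}}\ge22d.\tag{9}$$
Suppose that every $u$ with $\operatorname{dist}(u,i)\le\tau_j/2$ has $j_u\ge j$, as is always the case for $j=0$. Then the sum is at least $4^jm_i(\tau_j/2)\ge22d$, by (1) and monotonicity.

Otherwise some such $u$ has $j_u\le j-1$, and (9) holds for $(u,j-1)$. Since $\tau_{j-1}\le\tau_j/2$, every user in that sum also appears in the sum for $(i,j)$, with a term at least as large. This proves (9).

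The helper of $a=(i,j)$ at user $u$ has frequency at least $\frac3{32}4^{\min\{j_u,j\}-j}$. Hence $S_a\ge2d\,4^{-j}$, while $\eta_a/\gamma_a=T/(8\cdot4^js^2L)\le4^{-j}/8$. This gives the first claim.

Now let $a$ be active. It and all its helpers use distributions that dominate $\gamma_ap^\circ$. So $|Z_{c,t}|\le d/\gamma_a$, which bounds the helper factors. Also $V_{a,t}\le d/\gamma_a$, so a bonus factor exceeds $1$ by at most $\eta_a/w_a\le2^j/(3s)\le1$. $\blacksquare$

**Lemma 8 (learning from helpers).** Every active learner $a$ satisfies
$$\operatorname{Reg}(q_a)+\tfrac12U_a\le32\gamma_aT+2\zeta T+\tfrac14\sum_{c\in H_a}\theta_{ac}U_c.$$

*Proof.* Drop the subscript $a$ from $\eta,\gamma,S,q_k,X_k$ and $b_t$. Let $u(c)$ be the user that runs $c$, and put $\tilde F_t=\sum_c(w_c/S)F_{u(c),t}$. Then $\tilde F_t\in[0,1]$ and $|\tilde F_t-F_t|\le\zeta$. For $t$ in epoch $k$,
$$0\le b_t\le1,\qquad\langle q_k,b_t\rangle\le2\gamma.\tag{10}$$
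The second bound follows from $p_a\ge q_k/2$ when $k\ge4$, and from $V\le d$ when $k\le3$.

Telescoping within each of the three residue classes of $k$ gives
$$\sum_k\ln\langle q_k,X_k\rangle\ge\sum_k\ln X_k(x^*)-3L.\tag{11}$$

*The right side.* By Lemma 7 we may use $\ln(1+y)\ge y/2$ for the bonus factors and $\ln(1-y)\ge-y-y^2$ for the helper factors. With Assumption 1,
$$\begin{aligned}\mathbb E\sum_k\ln X_k(x^*)&\ge\frac\eta2U_a-\eta\,\mathbb E\sum_t\tilde F_t(x^*)-\frac{\eta^2}{S^2}\sum_cw_c\frac d{\gamma_c}U_c\\&\ge\frac\eta2U_a-\eta\,\mathbb E\sum_tF_t(x^*)-\eta\zeta T-\frac\eta4\sum_c\theta_{ac}U_c.\end{aligned}\tag{12}$$
The last step uses $\frac{\eta\,w_cd}{S^2\gamma_c}=\frac{\eta d}{S\gamma}\cdot4\theta_{ac}\le\theta_{ac}/4$.

*The left side.* Let epoch $k$ have $\ell$ rounds, so that $\eta\ell\le1/8$. We claim that
$$\mathbb E\ln\langle q_k,X_k\rangle\le-\eta\,\mathbb E\sum_{B\subseteq\text{epoch }k}h_B(q_k)+\eta\ell(8\gamma+\zeta).\tag{13}$$
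Condition on the history before the epoch. This fixes $q_k$, $p_a$ and every helper's distribution for the whole epoch. By Jensen's inequality it suffices to bound $\ln\langle q_k,\mathbb EX_k\rangle$. Let $\Lambda=\sum_tF_t$ and $\beta=\sum_tb_t$, with sums over the epoch.

*Oblivious mode.* The contributions of distinct user–round pairs to (3) are independent. The owner of $a$ contributes two factors per round, but their indicators are mutually exclusive, so there is no cross term. Applying $1+y\le e^y$ to the mean of each contribution gives
$$\mathbb EX_k\le e^{\eta\zeta\ell}e^{-\eta\Lambda+\eta\beta}\le e^{\eta\zeta\ell}\big(e^{-\eta\Lambda}+2\eta\beta\big).$$
Since $\langle q_k,e^{-\eta\Lambda}\rangle\ge1/2$, (10) implies
$$\ln\langle q_k,\mathbb EX_k\rangle\le\ln\langle q_k,e^{-\eta\Lambda}\rangle+\eta\ell(8\gamma+\zeta).$$
Centering $\Lambda$ and using $e^y\le1+y+y^2$ for $|y|\le1$,
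$$\ln\langle q_k,e^{-\eta\Lambda}\rangle\le-\eta\langle q_k,\Lambda\rangle+\eta^2\operatorname{Var}_{q_k}(\Lambda).$$
An epoch of level $j$ has at most $2^j$ blocks. By Cauchy–Schwarz,
$$\eta\operatorname{Var}_{q_k}(\Lambda)\le\eta\,2^j\sum_B\operatorname{Var}_{q_k}(F_B)=\frac1{8s}\sum_B\operatorname{Var}_{q_k}(F_B).$$
This is exactly the variance subtracted in $h_B$, so (13) follows.

*Adaptive mode.* Fix $x$ and write $X_k(x)=X^+X^-$, where $X^+\ge1$ collects the bonus factors. As $Z\ge0$, we have $X^-\in[0,1]$, and hence $X_k(x)\le X^-+X^+-1$. Let $X^\pm_{<t}$ be the partial products over rounds before $t$.

Given $\mathcal F_t$, the round-$t$ factor of $X^-$ has mean between $1-\eta$ and $1-\eta\tilde F_t(x)+\eta^2$. Thus $\mathbb E(1-X^-_{<t})\le\eta(\ell-1)$, and
$$1-\mathbb EX^-\ge\sum_t\mathbb E\big[X^-_{<t}\big(\eta\tilde F_t(x)-\eta^2\big)\big]\ge\eta\,\mathbb E\Lambda(x)-\eta\zeta\ell-\eta^2\ell^2.$$
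The round-$t$ factor of $X^+$ has conditional mean $1+\eta b_t(x)\le1+\eta$. Thus $\mathbb E(X^+_{<t}-1)\le2\eta\ell$, and
$$\mathbb EX^+-1=\eta\sum_t\mathbb E\big[X^+_{<t}b_t(x)\big]\le\eta\,\mathbb E\beta(x)+2\eta^2\ell^2.$$
Using $\ln y\le y-1$ and (10),
$$\ln\langle q_k,\mathbb EX_k\rangle\le-\eta\,\mathbb E\langle q_k,\Lambda\rangle+\eta\ell(\zeta+2\gamma+3\eta\ell).$$
In this mode $\eta\ell\le2^j/(8s)\le\gamma/8$, so (13) holds again.

Finally, insert (12) and (13) into (11) and divide by $\eta$. The lemma follows because $3L/\eta=24\gamma T$. $\blacksquare$

**Lemma 9 (timing).** Online Ladder can be run without prior knowledge of $\mathcal G$.

*Proof.* User $i$ learns $\operatorname{dist}(u,i)$ from the round in which the identifier of $u$ first arrives. After $\lfloor\tau_j/2\rfloor$ rounds it therefore knows whether $j_i\le j$, and if so it knows $j_i$. Until it knows $j_i$, all its learners use $p^\circ$. During that time it can play by drawing and recording only the offset $j-j_i$, whose distribution does not depend on $j_i$.

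Learner $a=(i,j)$ evaluates (4) after $(k-2)\tau_j\ge2\tau_j$ rounds. It needs three kinds of data.

1. It needs $\min\{j_u,j+1\}$ for each $u$ within distance $\tau_j$, which determines the offset and frequency of that helper. These values arrive within $3\tau_j/2$ rounds.
2. It needs observations from the first $(k-3)\tau_j$ rounds. These arrive within $\tau_j$ further rounds.
3. It needs the level and distribution of each $c\in H_{a,k}$. These are announced at least $\tau_c\ge2\tau_j$ rounds before epoch $k$, so they arrive by the start of epoch $k-1$. The set $H_{a,k}$ consists exactly of the helpers whose announcement for this period has arrived. $\blacksquare$

## B Proof of Theorem 4

We use random instances. Averaging then yields a fixed instance and comparator. For $0\le\delta\le1/4$, the relative entropy of $\mathrm{Ber}(1/2)$ with respect to $\mathrm{Ber}(1/2\pm\delta)$ is $-\frac12\ln(1-4\delta^2)\le3\delta^2$.

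**Part (a).** It suffices to prove the bound for each of the three terms separately. The arguments are classical [12].

First let the losses be fair bits, independent over arms and rounds and shared by all users. User $i$ has expected loss $T/2$. The expected maximum of $K$ independent simple random walks at time $T$ is $\Omega(\min\{T,\sqrt{T\ln K}\})$; see [19]. This gives the first term.

Next let all observed losses be independent Bernoulli variables. Under $P_0$ all means are $1/2$. Under $P_y$ arm $y$ has mean $1/2-\epsilon$. The choices of user $i$ depend only on the history of its $n_i$ upstream users, who make $n_iT$ observations. By the chain rule, the relative entropy of this history under $P_0$ with respect to $P_y$, averaged over $y$, is at most $3\epsilon^2n_iT/K$.

Take $\epsilon=\min\{\frac14,\frac15\sqrt{K/(n_iT)}\}$. By Pinsker's inequality, the expected fraction of rounds in which $i$ plays $y$ under $P_y$ is on average at most $1/K+1/4\le3/4$. So the regret is at least $\epsilon T/4$ for some $y$.

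For the third term, lower the mean of arm $y$ at user $i$ only. Now only the $T$ observations of user $i$ contribute to the relative entropy. The same argument applies with $\epsilon=\min\{\zeta,\frac14,\frac15\sqrt{K/T}\}$.

**Cones.** For parts (b) and (c), take an integer $1\le r\le T$ and cut the first $Nr$ rounds into $N=\lfloor T/r\rfloor\ge T/(2r)$ *periods* of length $r$. The *cone* of a period with last round $e$ is the set of pairs $(u,t)$ with $t$ in the period and $t+\operatorname{dist}(u,i)\le e$.

The cone contains $(i,t)$ for every $t$ in the period, and has at most $r\,m_i(r)$ elements. Suppose that it contains $(u,t)$ and that $t-1$ is in the period. Then it contains $(u',t-1)$ whenever $u'$ is $u$ or an in-neighbor of $u$. Consequently, choices inside the cone are determined by the users' random seeds, the history before the period, and earlier feedback inside the cone.

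**Part (b).** Let $r_*$ be the largest integer with $r_*m_i(r_*)\le K/4$. Evaluating at $r_*+1$ shows that
$$\min_r\big(1+r+K/m_i(r)\big)\le6(r_*+1).$$
If $r_*=0$, part (a) suffices. Otherwise take $r=\min\{r_*,T\}$.

Draw an independent sign $\sigma\in\{\pm1\}$ for every arm and period. Under $P_0$ all signs are uniform. Under $P_y$ the signs of arm $y$ have mean $\epsilon=1/(4\sqrt N)$.

Call an arm *fresh* in round $t$ if it has not been played inside the current cone before round $t$. A fresh arm has loss $(1-\sigma)/2$ for all users. Every other loss is $1/2$, including all losses after round $Nr$.

By the cone property, the event that an arm is fresh in round $t$ is independent of that arm's current sign. So is the event that it is fresh and user $i$ plays it. Under $P_y$, the regret against $y$ therefore equals
$$\frac\epsilon2\sum_{t\le Nr}P_y\big(y\text{ is fresh at }t,\ x_t^{(i)}\ne y\big)\ \ge\ \frac{\epsilon r}2\sum_{\text{periods}}P_y\big(y\text{ is not played in the cone}\big).$$
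At most $K/4$ arms are played in a cone. So under $P_0$ the last event has probability at least $3/4$ on average over $y$. By Pinsker's inequality, $P_0$ and $P_y$ differ in total variation by at most $\sqrt{3N\epsilon^2/8}\le1/4$. Hence some $y$ gives regret at least
$$\epsilon rN/4\ge\tfrac1{16}\sqrt{rT/2},$$
which proves (b).

**Part (c).** Number the arms $0,\dots,K-1$, and let the context be the round number. For each interval of rounds and each arm $y$, include the model that plays $y$ on the interval and arm $0$ elsewhere. This class has at most $KT^2$ models and contains the constant ones. The first argument of part (a) gives regret $\Omega(\sqrt T)$ for user $i$.

Let $r$ be the largest integer in $[0,T]$ with $r^2m_i(r)\le KT/2$. If $r<T$, evaluating at $r+1$ shows that the inner minimum in (c) is at most $\sqrt T+3(r+1)$. It therefore suffices to prove a lower bound of $r/8$ when $r\ge1$.

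In the *null instance*, arm $0$ always has loss $1/2$ and all other arms have loss $1$. If some user within distance $r$ of $i$ has regret above $r/8$ on this instance, we are done.

Otherwise these users together play nonzero arms at most $r\,m_i(r)/4$ times in expectation. So there are a period and an arm $y\ne0$ such that $y$ is played in the cone of that period with probability at most
$$\frac{r\,m_i(r)}{4N(K-1)}\le\frac{r^2m_i(r)}{KT}\le\frac12.$$

Change the loss of $y$ to $0$ during this period, and run both instances with the same seeds. By the cone property, the two runs agree inside the cone until $y$ is played there. With probability at least $1/2$, user $i$ therefore never plays $y$ in this period.

The model that plays $y$ on this period and arm $0$ elsewhere is optimal in every round. So user $i$ has regret at least $\frac12\cdot\frac r2=\frac r4$. $\blacksquare$
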